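\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\def \SNR{{\text{SNR}}}
\def \KL{{\mathrm{KL}}}
\def \cA{{\mathcal A}}
\def \Sh{{\hat S}}
\def \amin{{a_{\min}}}

\title{Sharp Sample and Power Thresholds for Adaptive Sparse Recovery from Nonlinear Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many adaptive measurements and how much total power are needed to recover the support of a $K$-sparse vector in $\mathbb R^N$ from linear projections seen through a noisy channel. The channel is known and continuous, with mutually absolutely continuous output laws. The nonzero entries lie in a compact set that excludes zero. For $K\to\infty$ and $K\le N^\theta$, $\theta<1$, the thresholds for exact recovery are $K\ln(N/K)/C$ measurements and $\SNR=(\ln K)/D$, where $C$ is the unconstrained capacity and $D$ is a minimax divergence per unit power. One scheme approaches both, so to first order there is no tradeoff between them. We also characterize the optimal missed fraction at every fixed SNR. For 1-bit compressive sensing with Gaussian noise and arbitrary entries of magnitude at least one, the thresholds are $K\log_2(N/K)$ and $\pi\ln K$ whenever $K\to\infty$ and $K=o(N)$. For bounded positive entries and $K\le N^\theta$, the constant $\pi$ drops to the unquantized value $2$.
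\end{abstract}

\section{Introduction}

An adaptive sensing scheme can move power toward the coordinates that appear to be nonzero. Aksoylar and Saligrama \cite{as} proved a lower bound on adaptive sample complexity that covers linear and nonlinear observation models, and conjectured that adaptivity helps only under constraints resembling a total power budget. For 1-bit compressive sensing (CS) they found no order-wise gain at high SNR. They left open whether there is a gain at lower SNR.

In this work we answer that question by finding the first-order region of achievable pairs $(T,\SNR)$, where $T$ is the number of measurements. We do so for a general class of models $Y\sim W(\cdot\,|\langle X,\beta\rangle)$ and general additive input costs. Under the regularity conditions of Section II, with compactly bounded amplitudes and $1\ll K\le N^\theta$, the region for exact recovery is the quadrant
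\[
T>\frac{K\ln(N/K)}{C},\qquad \SNR>\frac{\ln K}{D}.
\]
Here $C$ is the capacity of $W$ with \emph{no} power constraint, and $D$ is given in \eqref{eq:D}. Once the power suffices for recovery with any number of measurements, it suffices for recovery at the rate of unlimited power.

For 1-bit CS with entries of either sign we show that $D=1/\pi$. In this case our result holds for all $1\ll K\ll N$ and needs no upper bound on the amplitudes. Nonadaptive designs need an SNR of at least about $\pi\ln(N/K)$, and an unbounded multiple of this as $T$ approaches the counting bound. For bounded positive entries we obtain $D=1/2$, so the usual $\pi/2$ penalty for keeping only signs disappears. The reason is that one recovered coordinate can be used to shift the quantizer threshold at negligible cost.

Most earlier work on power-limited adaptive recovery concerns the linear Gaussian model. Lower bounds appear in \cite{acd,castro}, and we borrow from \cite{castro} the idea of comparing neighboring sparsity levels. The resulting threshold $2\ln K$ is attained in \cite{ct} with an unrestricted number of measurements. The scheme of \cite{cass} recovers nonnegative signals from $2K\log_2(N/K)$ measurements at an SNR of about $20\ln K$. When coordinates are sampled one at a time from one of two fixed laws, \cite{seq} shows that $\ln K/\KL(P_0\|P_1)$ samples per coordinate is the threshold. For 1-bit CS, order-wise sample bounds are given in \cite{gupta}, and IID Gaussian designs are analyzed in \cite{sc}. We know of no earlier characterization of the joint region for a nonlinear model.

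Several of our ingredients are known. Isolating support elements and then locating each with a channel code is the approach of \cite{wg} in group testing, and geometrically decreasing search energy is used in \cite{cass}. The constant $D$ combines Chernoff's game for sequential design \cite{chernoff} with Verd\'u's normalization by cost \cite{verdu}. Koch and Lapidoth \cite{kl} showed that asymmetric quantizers remove the $\pi/2$ loss in communication. To these we add two steps. We create offsets from the signal itself, and we verify the recovered coordinates in pools. The second step avoids a term of order $K\ln K$, which is unavoidable in noisy group testing \cite{scarlett}.

\section{A Framework for Power-Constrained Recovery}

Let $\beta\in\mathbb R^N$ have support $S$ of known size $K$, with nonzero entries in a compact set $\cA\not\ni0$. Put $\amin=\min_{a\in\cA}|a|$ and $L=\ln(N/K)$. Throughout, $K\to\infty$ and $L\to\infty$.

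At step $t=1,\dots,T$, a scheme picks $X^{(t)}\in\mathbb R^N$ as a possibly random function of the past and observes
\[
Y^{(t)}\sim W_u,\qquad u=\langle X^{(t)},\beta\rangle .
\]
The laws $(W_u)_{u\in\mathbb R}$ on a standard Borel space are fixed and known. We assume that they are mutually absolutely continuous, and that $u\mapsto W_u$ is nonconstant and continuous in total variation. If $W$ is even, meaning $W_u=W_{-u}$ for all $u$, we also assume $\cA=-\cA$.

For every sequence of outcomes the scheme must satisfy
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\sum_{j=1}^N c\big(X^{(t)}_j\big)\le N\cdot\SNR .
\end{equation}
The cost $c\ge0$ is measurable, is bounded on bounded sets, and vanishes exactly at $0$. With $c(x)=x^2$ and unit noise variance, this is a rescaling of the budget in \cite{as}, imposed surely rather than in expectation.

The scheme outputs a set $\Sh$ with $|\Sh|\le K$. Its error probability and missed fraction are
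\[
P_e=\sup_\beta P(\Sh\ne S),\qquad \delta=\sup_\beta E|S\setminus\Sh|/K .
\]
Let $P_e^*$ and $\delta^*$ be their infima over schemes.

Define $C=\sup I(U;Y)$ over finitely supported inputs $U$. For a probability law $Q$ on $\cA$, define
\begin{equation}\label{eq:D}
D_Q=\sup_{u,\;x\ne0}\frac{E_{a\sim Q}\,\KL(W_u\|W_{u+ax})}{c(x)},\quad D=\inf_Q D_Q .
\end{equation}
Both $C$ and $D$ lie in $(0,\infty]$, and we set $1/\infty=0$. For $D>0$, note that by compactness finitely many pairs $(u,x)$ separate every $a\in\cA$ from $0$ with a uniform margin.

\begin{theorem}[Exact recovery]\label{thm:exact}
Let $K\le N^\theta$ for a fixed $\theta<1$. Let $T=\lfloor\tau KL\rfloor$ and $\SNR=\rho\ln K$ for fixed $\tau,\rho>0$. If $\tau>1/C$ and $\rho>1/D$, then $P_e^*\to0$. If $\tau<1/C$ or $\rho<1/D$, then $\liminf P_e^*>0$.
\end{theorem}

At fixed SNR the answer is given by a problem with a single unknown $a\in\cA\cup\{0\}$. A \emph{scalar procedure} chooses pairs $(u_t,x_t)$ sequentially, possibly at random, and observes $Y_t\sim W_{u_t+ax_t}$. It pays $\sum_t c(x_t)$, so the offsets $u_t$ are free. Let $P_a$ be the law of its run, and call its expected cost under $P_0$ its \emph{null cost}.

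A \emph{screening test} is a scalar procedure that stops almost surely when $a=0$. Stopping means discarding the coordinate, so its \emph{miss probability} is $\sup_{a\in\cA}P_a(\text{stop})$. Let $m(s)$ be the infimum of the miss probability over screening tests of null cost at most $s$. Randomizing between tests shows that $m$ is convex, and hence continuous on $(0,\infty)$.

\begin{theorem}[Fixed SNR]\label{thm:fixed}
If $T=\lfloor\tau KL\rfloor$ and $\SNR=s$ for fixed $\tau,s>0$, then
\[
\delta^*\to\max\{1-\tau C,\;m(s)\}.
\]
\end{theorem}

We first relate $m$ to $D$. Let $h$ be the binary entropy and $P_Q=\int P_a\,Q(da)$. For a scalar procedure of bounded length and null cost $s$, and any event $F$,
\begin{align}
P_0(F)\ln\frac1{P_Q(F)}-h(P_0(F))&\le E_{a\sim Q}\KL(P_0\|P_a)\nonumber\\
&\le D_Q\,s. \label{eq:info}
\end{align}
The first step is data processing and convexity. The second is the chain rule and \eqref{eq:D}.

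\begin{lemma}\label{lem:m}
For all $s>0$, $m(s)\ge e^{-Ds}$. For $0<D'<D$ and all large $s$, some screening test has null cost at most $s$ and miss probability at most $e^{-D's}$.
\end{lemma}

\begin{IEEEproof}
Cut a test after $n$ steps and apply \eqref{eq:info} to the event that it has stopped. Letting $n\to\infty$ gives the first claim.

For the second, every $Q$ has a pair $(u,x)$ with $E_Q\KL(W_u\|W_{u+ax})>D'c(x)$. By monotone convergence this persists when the output is quantized by a suitable finite partition into cells of positive probability. The quantized divergence is continuous in $a$, so the inequality holds on a weak neighborhood of $Q$. The laws on $\cA$ form a compact set, so finitely many pairs and one partition serve every $Q$. The minimax theorem now gives a law $\nu$ on these pairs such that, for the quantized channel,
\[
\min_{a\in\cA}E_\nu\KL(W_u\|W_{u+ax})>g>D'E_\nu c(x)
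\]
for some $g$.

Draw the pairs IID from $\nu$. Let $\Lambda_n(a)$ be the log-likelihood ratio of $0$ against $a$ after $n$ quantized observations. Stop once $\min_a\Lambda_n(a)\ge D's$. A change of measure gives $P_a(\text{stop})\le e^{-D's}$.

The statistic $\Lambda_n(a)$ is a linear function of finitely many counts, with coefficients bounded uniformly in $a$. By Hoeffding's inequality, $P_0(\min_a\Lambda_n(a)<gn)$ is exponentially small in $n$. The mean stopping time under $P_0$ is therefore at most $D's/g+O(1)$. By Wald's identity the null cost is at most $s$ for large $s$.
\end{IEEEproof}

\section{Lower Bounds for Adaptive Recovery}

Since $\delta\le P_e$, the next theorem contains the converse parts of Theorems \ref{thm:exact} and \ref{thm:fixed}.

\begin{theorem}\label{thm:LB}
Every adaptive scheme satisfies
\begin{align}
(1-\delta)KL-2K&\le TC, \label{eq:LB1}\\
(1-P_e)\ln(K+1)-\ln2&\le D\,\SNR\,\frac{N}{N-K}. \label{eq:LB2}
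\end{align}
If $\SNR=s>0$ is fixed, then $\delta\ge m(s)-o(1)$ for any $T$.
\end{theorem}

\begin{IEEEproof}
For \eqref{eq:LB1}, take $S$ uniform and all amplitudes equal. Given the past and the scheme's randomness, each observation carries at most $C$ nats about $S$. Thus $I(S;\Sh)\le TC$, while $H(S)\ge KL$. Given $\Sh$, we can describe $S$ by $S\cap\Sh$ and its $d=|S\setminus\Sh|$ other elements. Since $\ln\binom Nd\le dL+K$ for $d\le K$,
\[
H(S|\Sh)\le K\ln2+\delta KL+K,
\]
and \eqref{eq:LB1} follows.

For the other claims we turn the scheme into a scalar procedure. Fix $Q$ and an integer $k$. Draw a vector $b$ with a uniformly random support of size $k$ and amplitudes IID from $Q$. Draw $j$ uniformly outside this support. Simulate the scheme with
\[
u_t=\langle X^{(t)},b\rangle,\qquad x_t=X^{(t)}_j,
\]
so that it sees the signal $b+ae_j$. When $a=0$, the run is independent of $j$ given $b$. The null cost is therefore at most $N\,\SNR/(N-k)$.

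Take $k=K$ and $F=\{\Sh=\operatorname{supp}b\}$. Then $P_0(F)\ge1-P_e$. Under $P_Q$, given the signal and the output, $j$ is uniform among the $K+1$ nonzero coordinates. Hence $P_Q(F)\le1/(K+1)$. Applying \eqref{eq:info} and taking the infimum over $Q$ proves \eqref{eq:LB2}.

Now take $k=K-1$, and discard if and only if $j\notin\Sh$. This procedure has bounded length and null cost at most $s'=sN/(N-K+1)$. It keeps a zero coordinate with probability at most $\phi=K/(N-K+1)$. By exchangeability, $P_Q(\text{discard})\le\delta$.

Procedures with bounded length and these bounds $s',\phi$ form a convex class. For each of them, $a\mapsto P_a(\text{discard})$ is continuous. As $Q$ was arbitrary, the minimax theorem gives, for any $\xi>0$, a member with $\sup_aP_a(\text{discard})\le\delta+\xi$. Whenever it keeps the coordinate, continue with a test from Lemma \ref{lem:m} of miss probability at most $\xi$ and finite null cost $s_\xi$. The result is a screening test, so
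\[
m(s'+\phi s_\xi)\le\delta+2\xi .
\]
Let $N\to\infty$, use the continuity of $m$, and let $\xi\to0$.
\end{IEEEproof}

The proof of \eqref{eq:LB2} also applies when \eqref{eq:budget} holds only in expectation for each signal.

\section{A Matching Adaptive Scheme}

The scheme first finds one support element, which it uses to produce offsets. It then makes sweeps over the remaining coordinates, each of which lists most of the support elements still missing. Finally it removes the zeros from the list. Coordinates not mentioned in a measurement get weight zero. If a budget is about to be exceeded, the scheme halts and outputs $\emptyset$.

\subsection{Locating an Isolated Element}

\begin{lemma}\label{lem:est}
Fix $\eta>0$. A scalar procedure can estimate $a\in\cA\cup\{0\}$ by a point of this set, within $\eta$ and with probability at least $1-\xi$, from $O(\ln(2/\xi))$ observations. Its pairs $(u,x)$ come from a finite set that does not depend on $\xi$. The same holds with all offsets zero, except that the estimate is only up to sign when $W$ is even.
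\end{lemma}

\begin{IEEEproof}
If $a\ne a'$, then $(u+ax,u+a'x)$ ranges over $\mathbb R^2$. So some pair $(u,x)$ and some output event distinguish $a$ from $a'$. By compactness, finitely many such choices distinguish all $a,a'$ with $|a-a'|\ge\eta$ by a uniform margin. Repeat each choice, output the value that best fits the empirical frequencies, and apply Hoeffding's inequality.

Without offsets, suppose that $a\neq a'$ and $W_{ax}=W_{a'x}$ for all $x$. If $|a'|<|a|$, then $W_v=W_{(a'/a)^nv}\to W_0$ for every $v$, which is excluded. Hence $a'=-a$ and $W$ is even. The same compactness argument now applies.
\end{IEEEproof}

\begin{lemma}\label{lem:loc}
For $0<R<C$ and $\xi>0$ there are a constant $A\ge1$ and a routine \textsc{Locate} with the following properties. On a set of $n$ coordinates it uses at most $(\ln n)/R+A$ measurements, costs at most $An$, and returns one coordinate. If the set contains exactly one support element, it returns that element with probability at least $1-\xi$.
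\end{lemma}

\begin{IEEEproof}
Take $R<R'<C$. Choose finitely many inputs and a finite output partition that give a channel with positive transition probabilities and capacity above $R'$. By the coding theorem \cite{gallager}, there is $\gamma>0$ such that for all large $\ell$ some code of length $\ell$ has $\lceil e^{R'\ell}\rceil$ words and maximal error at most $e^{-2\gamma\ell}$.

Giving equal weights to the whole set, estimate the amplitude $a$ by Lemma \ref{lem:est}, without offsets and with failure probability $\xi/2$. If the estimate $\hat a$ is zero, return any coordinate. Choose the accuracy below $\amin$, and so fine that scaling the inputs by $a/\hat a$ raises no transition probability by more than a factor $e^\gamma$. A sign error has no effect when $W$ is even. The scaled codes then have error at most $e^{-\gamma\ell}$.

In stage $i=1,2,\dots$, use the code of length $i\ell_0$. Split the current set as evenly as possible among its codewords. Give each coordinate its codeword divided by $\hat a$ as weights, and keep the decoded part. Stop when at most one coordinate remains, returning any coordinate if none does.

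The total decoding error is at most $\sum_ie^{-\gamma i\ell_0}\le\xi/2$ for a large constant $\ell_0$. Stage $i$ occurs only if $n_i=ne^{-R'\ell_0i(i-1)/2}>1$, and it then involves at most $2n_i$ coordinates. The cost is thus $O(\sum_i in_i)=O(n)$. The length is at most $(\ln n)/R'+O(1+\sqrt{\ln n})\le(\ln n)/R+O(1)$.
\end{IEEEproof}

\subsection{Creating Offsets}

Fix a small $\eta<\amin$, to be chosen after all other constants. Draw $\lceil K^{1/3}\rceil$ independent random sets of size $\lfloor N/K\rfloor$. Each contains exactly one support element with probability tending to $1/e$. Run \textsc{Locate} on each, with $\xi=1/2$. Estimate every returned coordinate within $\eta$ by Lemma \ref{lem:est}, without offsets and with failure probability $1/K$.

This takes $o(KL)$ measurements and costs $o(N)$. With probability $1-o(1)$ it yields an \emph{anchor} $j_*\in S$ and a nonzero estimate $\hat a_*$ with $|\hat a_*-\beta_{j_*}|\le\eta$. If $W$ is even and the sign is wrong, we replace $\beta$ by $-\beta$ in the analysis, which changes no observation law. We condition on this success from now on.

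Giving the anchor the weight $u/\hat a_*$ produces the offset $u$ with error at most $|u|\eta/\amin$. All weights and offsets used with the anchor will be bounded by constants, and $W$ is uniformly continuous on compact sets. For small $\eta$, a scalar procedure with bounded length, weights and offsets can therefore be imitated to any fixed accuracy in total variation, uniformly in $a\in\cA\cup\{0\}$. The anchor costs $O(1)$ per measurement. It is the first entry of our list.

\subsection{One Sweep}

Fix $R<C$, $\xi\in(0,1/2)$, and a screening test with null cost at most $s$ and miss probability at most $\mu$. Let $A$ be as in Lemma \ref{lem:loc}.

We truncate the test as follows. It ends and \emph{keeps} the coordinate just before any step that would take its cost above $\xi M$, take its length above $n_0$, or use $|u|>n_0$ or $|x|>n_0$. Under $P_0$ the cost has finite mean, so it exceeds $\xi M$ with probability $o(1/M)$. Choose an integer $M\ge A/\xi$ that makes this at most $\xi/(3M)$. Next choose $n_0$ so that the other truncations have probability at most $\xi/(3M)$ under $P_0$. Finally, require $\eta$ to be so small that the anchor imitates the truncated test within $\xi/(3M)$.

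A \emph{sweep of size $k$}, for $1\le k\le K$, partitions the $N$ coordinates at random into $Mk$ bins of sizes as equal as possible. Coordinates already listed always get weight zero. On each bin in turn it runs the truncated test, with weight $x_t$ on the bin and the offset supplied by the anchor. It then runs \textsc{Locate} on each kept bin and lists the results.

\begin{lemma}\label{lem:sweep}
Suppose at most $k$ support elements are unlisted. For large $N$, a sweep of size $k$ has these properties.
\begin{enumerate}
\item Each of these elements stays unlisted with probability at most $\mu+4\xi$.
\item Screening takes $O(k)$ measurements, and on average at most $\xi k$ bins with none of these elements are kept.
\item Given the partition, the costs of the bins are independent, each is $O(N/k)$, and their sum has mean at most $N(s+8\xi)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
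An element shares its bin with another with probability at most $2/M\le2\xi$. If it is alone, it is discarded with probability at most $\mu+\xi$ and mislocated with probability at most $\xi$. This proves 1).

Each of the at most $Mk$ empty bins is kept with probability at most $\xi/M$, which proves 2).

Bins have size at most $2N/(Mk)$. Screening the empty bins costs at most $N(s+\xi)$ on average. Screening the occupied bins costs at most $k\cdot\xi M\cdot2N/(Mk)=2\xi N$. On average there are at most $2k$ calls to \textsc{Locate}, which cost at most $4AN/M\le4\xi N$. The anchor costs $O(k)=o(N)$. Different bins use separate measurements and fresh randomness, which gives 3).
\end{IEEEproof}

\begin{IEEEproof}[Achievability in Theorem \ref{thm:fixed}]
Fix $\epsilon>0$. By continuity of $m$, some test has null cost $s'<s$ and miss probability $\mu\le m(s)+\epsilon$. Take $\xi$ with $s'+9\xi<s$, and make one sweep of size $K$. Run \textsc{Locate} only on the first
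\[
n_1=\min\{K,\lfloor(1-\epsilon)\tau RK\rfloor\}
\]
kept bins, and output the results. This uses at most $T$ measurements for large $N$. By 3) and Chebyshev's inequality, it meets the cost budget with probability $1-o(1)$.

Imagine that \textsc{Locate} were run on all kept bins. Let $G$ count the kept bins that hold exactly one support element and return it, and let $G'$ count the other kept bins. We find at least $\min\{G,n_1\}-G'$ elements, and $EG'\le4\xi K$.

Given the partition, $G$ is a sum of independent indicators of mean at least $1-\mu-2\xi$, one for each isolated element. Its conditional variance is at most $K$, and on average at most $2\xi K$ elements are not isolated. Therefore
\[
\delta\le\max\{\mu,\,1-(1-\epsilon)\tau R\}+8\xi+o(1).
\]
Let $\xi\to0$, $\epsilon\to0$ and $R\to C$.
\end{IEEEproof}

\subsection{Removing False Entries}

Checking each listed coordinate separately by Lemma \ref{lem:est} would take order $K\ln K$ measurements, which can be comparable to the whole budget. We check them in pools instead.

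\begin{lemma}\label{lem:prune}
Fix $\epsilon\in(0,1)$ and let $\eta$ be small enough. Given a list of at most $2K$ coordinates that contains $S$, with probability at least $1-\epsilon-o(1)$ we can identify $S$ using $A_0\epsilon K\ln K+O(K)$ measurements and cost $O(K\ln K)$. The constant $A_0$ does not depend on $\epsilon$.
\end{lemma}

\begin{IEEEproof}
Choose $v$ and an output event $F$ with $\gamma=W_v(F)-W_0(F)>0$. Put $H=2|v|/(\gamma\amin)$ and $p=\lceil1/\epsilon\rceil$. Using Lemma \ref{lem:est} with offsets, estimate each listed $\beta_j$, $j\ne j_*$, by $\hat\beta_j\in\cA\cup\{0\}$. We ask for accuracy $\eta'$ and failure probability $\epsilon^3$, which takes $O(K)$ measurements. Call $j$ \emph{misclassified} if exactly one of $\beta_j,\hat\beta_j$ is zero. In that case $|\beta_j-\hat\beta_j|\ge\amin$.

Split these coordinates into pools of size $p$, the last possibly smaller. Give a pool independent weights $X_j$, uniform on $[-H,H]$, and the offset $w-\sum_jX_j\hat\beta_j$, where $w\in\{0,v\}$. With an exact anchor the channel input is
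\[
w+V,\qquad V=\sum_jX_j(\beta_j-\hat\beta_j).
\]
Consider the contrast $E[W_{v+V}(F)-W_V(F)]$.

If all estimates in the pool are accurate, then $|V|\le pH\eta'$, and for small $\eta'$ the contrast is at least $3\gamma/4$. If the pool has a misclassified coordinate, then $V$ has an independent summand that is uniform on an interval of length at least $4|v|/\gamma$. The laws of $V$ and $v+V$ are then within $\gamma/4$ in total variation, so the contrast is at most $\gamma/4$. All inputs here are bounded, so for small $\eta$ the anchor error moves the contrast by at most $\gamma/8$.

Hence $O(\gamma^{-2}\ln K)$ repetitions with fresh weights separate the two cases with error at most $K^{-2}$. This number does not depend on $p$. If the empirical contrast exceeds $\gamma/2$, accept the zero pattern of $\hat\beta$ on the pool. Otherwise, classify each member by Lemma \ref{lem:est} without offsets, with accuracy $\amin/2$ and error $K^{-2}$. With probability $1-o(1)$ every decision is correct and no accurate pool is rejected.

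On average, at most $2Kp\epsilon^3\le4\epsilon^2K$ coordinates lie in pools with an inaccurate estimate. By Markov's inequality there are at most $4\epsilon K$ of them with probability $1-\epsilon$. There are at most $2\epsilon K+1$ pools, and each measurement has bounded cost. The claimed totals follow.
\end{IEEEproof}

\begin{IEEEproof}[Achievability in Theorem \ref{thm:exact}]
Choose $1/\tau<R<C$, $1/\rho<D''<D'<D$ and $\epsilon\le1/10$. For a large constant $s$, put
\[
\lambda=e^{-D''s},\qquad \xi=\epsilon\lambda/8 .
\]
Take $s$ so large that $\lambda\le\epsilon$, that $(1+9\xi/s)/D''<\rho$, and that Lemma \ref{lem:m} gives a test of null cost at most $s$ with $\mu\le e^{-D's}\le\epsilon\lambda/2$. Then $\mu+4\xi\le\epsilon\lambda$.

Let $I=\lceil\ln K/(D''s)\rceil$. For $i=0,\dots,I-1$, make a sweep of size $k_i=\lceil K\lambda^i\rceil\le2K\lambda^i$.

\emph{Completeness of the list.} Let $K_i$ be the number of unlisted support elements after $i$ sweeps, and let $\mathcal G_i$ be the event that $K_l\le k_l$ for all $l\le i$. Lemma \ref{lem:sweep} and induction give
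\[
E[K_{i+1}\mathbf 1_{\mathcal G_i}]\le K(\epsilon\lambda)^{i+1}.
\]
By Markov's inequality, $\mathcal G_{I-1}$ fails with probability at most $\sum_{i\ge1}\epsilon^i\le2\epsilon$. Since $K\lambda^I\le1$, the event $\mathcal G_{I-1}\cap\{K_I\ge1\}$ has probability at most $\epsilon$.

\emph{Cost.} Sweep $i$ always costs $O(N)$, and on $\mathcal G_i$ its conditional mean cost is at most $N(s+8\xi)$. As $I\to\infty$, Azuma's inequality shows that on $\mathcal G_{I-1}$, up to probability $o(1)$, the total is at most
\[
IN(s+9\xi)=(1+o(1))\,\frac{1+9\xi/s}{D''}\,N\ln K .
\]

\emph{Measurements.} In sweep $i$, a call to \textsc{Locate} has length at most $\ell_i=(L+i\ln(1/\lambda))/R+A$. On $\mathcal G_i$, at most $k_i$ calls are on occupied bins, and
\[
\sum_ik_i\le(1+4\epsilon)K,\quad \sum_ik_i\ell_i\le\frac{(1+4\epsilon)KL}{R}+O(K).
\]
Calls on empty bins add at most a fraction $\xi$ to each sum on average. They therefore add at most a fraction $\epsilon$, except with probability $2\xi/\epsilon\le\epsilon$. Screening takes $O(K)$ measurements in all.

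Thus, with probability $1-4\epsilon-o(1)$, the list contains $S$ and has at most $2K$ entries. Apply Lemma \ref{lem:prune}. Since $\ln K\le\theta L/(1-\theta)$, the whole scheme uses $(1/R+O(\epsilon)+o(1))KL$ measurements. The anchor and the pruning cost $o(N\ln K)$. For all small $\epsilon$ both budgets are therefore met on these events, and $\limsup P_e^*\le5\epsilon$. Let $\epsilon\to0$.
\end{IEEEproof}

The assumption $K\le N^\theta$ was used only to pay for pruning.

\section{Applications}

In this section $c(x)=x^2$ unless stated otherwise, and $B\ge1$ is fixed.

\subsection{1-bit Compressive Sensing}

Let $Y=\operatorname{sign}(\langle X,\beta\rangle+Z)$ with $Z$ standard normal. Then $W_u(+1)=\Phi(u)$ and $C=\ln2$.

\begin{theorem}\label{thm:1bit}
Let $T=\lfloor\tau K\log_2(N/K)\rfloor$ and $\SNR=\rho\ln K$. Then $P_e^*\to0$ if $\tau>1$ and $\rho>\rho^*$, and $\liminf P_e^*>0$ if $\tau<1$ or $\rho<\rho^*$, in each of the following cases.
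\begin{enumerate}
\item The nonzero entries are arbitrary reals of magnitude at least $1$, $K\to\infty$, $K=o(N)$, and $\rho^*=\pi$. The converse holds already for entries $\pm1$.
\item The nonzero entries lie in $[1,B]$, $K\to\infty$, $K\le N^\theta$ with $\theta<1$, and $\rho^*=2$.
\end{enumerate}
\end{theorem}

The constant $\pi$ comes from the following inequality, which shows that no offset helps when the sign is unknown.

\begin{lemma}\label{lem:pi}
For all real $u$ and $x$,
\[
\KL(W_u\|W_{u+x})+\KL(W_u\|W_{u-x})\le2x^2/\pi .
\]
\end{lemma}

\begin{IEEEproof}
Let $\psi=-\ln\Phi$ and $\Delta(u)=\psi(u+x)+\psi(u-x)-2\psi(u)$. The left side equals $\Phi(u)\Delta(u)+\Phi(-u)\Delta(-u)$. The normal hazard rate is convex \cite{sampford}, so $\psi''$ is decreasing, and hence so is $\Delta$. The larger weight thus multiplies the smaller term, and the sum is at most
\[
\frac{\Delta(u)+\Delta(-u)}2=\frac{f(u+x)+f(u-x)-2f(u)}2,
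\]
where $f(u)=-\ln[4\Phi(u)\Phi(-u)]$. It remains to show that $f''\le4/\pi$.

The derivative of the standard bivariate normal distribution function in its correlation is its density. Integrating over correlations $\sin\omega\in[0,1]$ gives
\[
4\Phi(u)\Phi(-u)=Ee^{-u^2V},\qquad V=\frac1{1+\sin\omega},
\]
with $\omega$ uniform on $[0,\pi/2]$. Here $EV=2/\pi$. Let $E_u$ denote expectation under the law of $V$ tilted by $e^{-u^2V}$. This tilting cannot raise the mean, so
\[
f''(u)=2E_uV-4u^2\operatorname{Var}_uV\le2EV=4/\pi ,
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:1bit}]
In case 2), the point mass at $1$ and data processing give $D\le1/2$. For every $a\ge1$ and $x>0$,
\[
\KL(W_u\|W_{u+ax})\ge\Phi(-u)\ln\frac1{\Phi(-u-x)}-\ln2 .
\]
With $u=-\sqrt x$ and $x\to\infty$, the right side is $(1-o(1))x^2/2$. So $D=1/2$, and Theorem \ref{thm:exact} applies.

For entries $\pm1$, Lemma \ref{lem:pi} with $Q$ uniform gives $D\le1/\pi$. Theorem \ref{thm:LB} then gives the converse in case 1). For achievability we use the sweeps of Section IV with the following three replacements. They need no anchor and no upper bound on the amplitudes.

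\emph{Screening.} We have $\KL(W_0\|W_{\pm x})=f(x)/2\sim x^2/\pi$ as $x\to0$. For any $D'<1/\pi$, the test in Lemma \ref{lem:m} for $\{\pm1\}$ can therefore use a single pair $(0,x)$. The Bernoulli log-likelihood is concave in its parameter. Hence $\Lambda_n(\pm1)\ge D's$ implies $\Lambda_n(a)\ge D's$ for all $|a|\ge1$, and the miss bound holds for all such $a$.

\emph{Locating.} Read the sign of the element with one measurement of large constant weight $A_1$. Then bisect, giving the two halves the weights $\pm(A_1+i)$ in step $i$. This takes at most $\log_2n+2$ measurements and costs $O(n)$. The error is at most $\sum_{i\ge0}\Phi(-A_1-i)\le\xi$.

\emph{Pruning.} Put $H=2\sqrt{\ln K}$. Measure $He_j$ once for each listed $j$, and call the outcome $\sigma_j$. All listed coordinates start undecided. Repeat the following pass until none is.
\begin{itemize}
\item Pick an undecided $i$ uniformly and measure $He_i$ another $\lceil2\log_2K\rceil$ times. Accept $i$ if all outcomes equal $\sigma_i$, and reject it otherwise.
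\item If $i$ was accepted, measure $H(2\sigma_je_j-\sigma_ie_i)$ for each undecided $j$. Accept $j$ if the outcome is $+1$.
\item Measure $He_j$ for each undecided $j$. Reject $j$ if the outcome differs from $\sigma_j$.
\end{itemize}

Consider the ideal process in which inputs of magnitude at least $H$ always return their sign, and the first step never accepts a zero. It makes no mistakes, because a zero $j$ has input at most $-H$ in the second step. If $i\in S$, that step accepts every $j$ with $|\beta_j|\ge|\beta_i|$.

Suppose a fraction $q$ of the undecided coordinates is nonzero. With probability $q$ we pick a nonzero $i$, and then on average at least half of the nonzero ones are decided. Each zero is decided with probability at least $1/2$. On average a pass therefore decides a fraction at least $(q^2+1-q)/2\ge3/8$.

The ideal process thus takes $O(K+\ln^2K)=O(K)$ measurements on average, and $O(K/\epsilon)$ with probability $1-\epsilon$. Each measurement or first step of the real process departs from it with probability at most $K^{-2}$. So the two agree over this length with probability $1-o(1)$. Pruning takes $o(KL)$ measurements and costs $O(K\ln K/\epsilon)=o(N\ln K)$. This completes the proof for all $K=o(N)$.
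\end{IEEEproof}

We now compare with nonadaptive designs. Under a power constraint $P$, the capacity of this channel is $C_1(P)=\ln2-h(\Phi(\sqrt P))$ \cite{sdm}. This function is concave, with slope $1/\pi$ at zero.

\begin{proposition}
For entries $\pm1$, every nonadaptive scheme satisfies
\[
(1-\delta)KL-2K\le T\,C_1(K\,\SNR/T)\le K\,\SNR/\pi .
\]
\end{proposition}

\begin{IEEEproof}
Take $S$ uniform and the signs independent and uniform. Given the matrix, the $t$-th channel input has second moment $K\|X^{(t)}\|^2/N$. Repeat the proof of \eqref{eq:LB1}, using $C_1$ and its concavity.
\end{IEEEproof}

This answers the question of \cite{as} affirmatively. For entries $\pm1$ there are three separations.
\begin{itemize}
\item At a fixed SNR $s$, nonadaptive designs find a vanishing fraction of the support with any number of measurements. Adaptive designs miss only a fraction $m(s)+o(1)$ with $K\log_2(N/K)$ measurements, and $m(s)=e^{-(1+o(1))s/\pi}$ as $s\to\infty$.
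\item If $K=N^{o(1)}$, exact nonadaptive recovery needs more power than adaptive recovery by the unbounded factor $(1-o(1))L/\ln K$ or more, whatever $T$ is.
\item If $K=N^\theta$ and $T=\tau K\log_2(N/K)$, exact nonadaptive recovery needs a ratio $\SNR/L$ that diverges as $\tau\downarrow1$, because $C_1(P)<\ln2$ for finite $P$. The adaptive threshold stays at $\pi\ln K$.
\end{itemize}

\subsection{Other Observation Models}

For the logistic model $W_u(1)=1/(1+e^{-u})$ we have $C=\ln2$ and $\KL(W_u\|W_{u+x})\le x^2/8$. This bound is asymptotically tight at $u=0$ as $x\to0$. So $D=1/8$ when $\amin=1$, and for $K\le N^\theta$ the thresholds are $K\log_2(N/K)$ and $8\ln K$.

For linear CS with Gaussian noise and $\amin=1$, we have $C=\infty$ and $D=1/2$. For bounded entries of either sign and $K\le N^\theta$, the known threshold $2\ln K$ is therefore approached with $o(KL)$ measurements.

Finally, flip each 1-bit output with probability $p\in(0,1/2)$, and take $\cA=[1,B]$ and $c(x)=\mathbf 1\{x\ne0\}$. The budget now limits the average number of measurements in which a coordinate takes part. The divergence is largest between the extreme output laws, so
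\[
C=\ln2-h(p),\qquad D=(1-2p)\ln\frac{1-p}{p}.
\]
Capacity is approached for every $\theta<1$. In noisy group testing this is impossible when $\theta$ is close to $1$ \cite{scarlett}.

\section{Discussion}

Samples and power do not trade off to first order because they are spent on different tasks. Nearly all measurements locate elements inside small sets, where strong inputs are cheap. Nearly all power certifies that large sets are empty, which takes few measurements. The first task is governed by $C$ and the second by $D$. A nonadaptive design cannot separate them, since it does not know which sets are empty.

The supremum over offsets in \eqref{eq:D} is an effect with no counterpart in the linear model. If each measurement involves only one coordinate, the proof of \eqref{eq:LB2} applies with $u=0$. For 1-bit CS it then gives the bound $\pi\ln K$ even for positive signals. Mixing a known coordinate into the measurements lowers this to $2\ln K$.

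Some questions remain. When $C$ or $D$ is infinite, Theorem \ref{thm:exact} shows only that the corresponding resource is of smaller order than $KL$ or $\ln K$. Our converses bound the error away from zero but do not show that it tends to one. For general channels we have not treated exact recovery with $K=N^{1-o(1)}$ or with unbounded amplitudes.

\end{document}
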